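# How Precise Must a Graph Neural Network Be to Solve Its Semidefinite Program?

Claude

*Autonomous unpublished manuscript*

## Abstract

OptGNN (Yau et al., 2024) is a graph neural network designed to solve a semidefinite relaxation of Max-CSP up to small constraint violations. Its analysis asserts that violations of size $\delta$ change the optimum by $O(\sqrt\delta)$, regardless of instance size. We show that this fails already for Max-3-SAT, and we find the correct bound. For $m$ predicates of odd arity $k\ge3$, the worst-case change is $\Theta_k(\min\{1,\delta m^{(k-1)/2k}\})$. We also show that feasible, near-optimal embeddings need dimension $\Theta(\sqrt m)$ in the worst case. Finally, we prove that adding constraints does not remove the need for precision. We construct $k$-XOR instances whose exact degree-$k$ sum-of-squares value is $1/2+\epsilon$, but whose value at degree $n^{\Omega(1)}$ is $1-\epsilon$ once errors of size $n^{-\Omega(k)}$ are allowed.

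## 1 Introduction

Semidefinite programming (SDP) gives the best known approximation algorithms for a wide range of combinatorial problems. Its solutions are collections of vectors, so they are natural targets for a graph neural network (GNN). However, a network trained on a penalized loss satisfies constraints only approximately. To read its output as an SDP solution, one needs small violations to have a small effect on the optimum.

For the *basic* SDP of a constraint satisfaction problem, this is a theorem of Raghavendra and Steurer (2009). Yau et al. (2024) build OptGNN on a stronger program, with a vector for every subset of every predicate's scope, and restate the robustness theorem for that program. From it they derive a penalty weight that does not depend on the size of the instance. Their embedding dimension, on the other hand, is linear in that size. This raises the following question.

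*How accurate, and how wide, must embeddings be in order to solve the OptGNN relaxation to constant additive error?*

Our answers concern the output vectors, so they apply to every architecture, depth and training method. Write $m$ for the number of predicates and $k$ for their arity.

- We determine the required tolerance for every odd $k\ge3$. It is $\Theta(m^{-(k-1)/2k})$, which is $\Theta(m^{-1/3})$ for Max-3-SAT. The restated robustness theorem is therefore false, and the penalty weight must grow polynomially.
- We show that the embedding dimension for Max-3-SAT can be lowered to $\Theta(\sqrt m)$ for exactly feasible solutions, and to $\Theta(\log m)$ at small constant tolerance, but no further.
- We show that the full degree-$k$ sum-of-squares (SoS) relaxation on $n$ variables needs tolerance $n^{-\Theta(k)}$. Raising the degree to a small power of $n$ does not make up for a coarser tolerance.

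## 2 Background and Related Work

**Optimal approximation and robustness.** Raghavendra (2008) proved that the basic SDP gives the best polynomial-time approximation for every Max-CSP, assuming the Unique Games Conjecture. Our results are unconditional. They do not contradict the robustness of the basic SDP, or rounding guarantees for OptGNN that use only the basic SDP. They concern the further claim that OptGNN approximates the optimum of its own relaxation.

**Neural SDP solvers and low rank.** Qian and Morris (2026) study which GNNs can express SDP solutions, and Chen et al. (2026) design feasibility-preserving networks for Max-Cut. For the Max-Cut SDP, dimension $O(1/\epsilon)$ suffices for error $\epsilon$ (Mei et al., 2017), although exact optima can have polynomial rank (Bhardwaj and Narayanan, 2026). Chang et al. (2026) improve hyperplane rounding for low-dimensional solutions. Our dimension bound holds at constant error in the objective.

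**Approximate Lasserre solutions.** The closest earlier result comes from two papers. Khot et al. (2010) constructed Unique Games gaps that survive any constant number of Lasserre rounds when an arbitrarily small constant violation is allowed. Barak et al. (2012) refuted these instances, and their short-code variants, with exact SoS of constant degree. So SoS was known not to be robust in a qualitative sense. To our knowledge, both the degree and the inverse tolerance in all such separations are $n^{o(1)}$. We make both polynomial. The bit-complexity bounds of O'Donnell (2017) and Raghavendra and Weitz (2017) rely on additional polynomial axioms, whereas our only axioms are $x_i^2=1$.

**Techniques.** The exponent $(k-1)/2k$ and the chain of Hadamard matrices in our example go back to Bohnenblust and Hille (1931). Our upper bound uses the Markov-inequality bound on $L_1$ influences (see Filmus et al., 2016). Our approximate SoS solution modifies the XOR solution of Grigoriev (2001) and Schoenebeck (2008), using a closure argument of the kind in Benabbas et al. (2012). Refutation by regrouping tensor indices is standard (Barak et al., 2012; Barak and Moitra, 2016).

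## 3 The Limits of Approximate SDP Solutions

We first recall the relaxation and explain why it is sensitive on Max-3-SAT. We then state the results on tolerance, dimension and the SoS hierarchy. Formal statements and proofs are in the appendices.

### 3.1 The relaxation

An instance $\Lambda$ consists of $m$ predicates $P_j:\{\pm1\}^{z_j}\to[0,1]$, with scopes $z_j$ of size at most $k$. Write $x_s=\prod_{i\in s}x_i$ and $P_j=\sum_{s\subseteq z_j}\hat P_j(s)x_s$. A *face* is a subset of a scope.

**SDP 1 (Yau et al., 2024).** Choose a vector $v_g$ for each face $g$ to maximize
$$\operatorname{val}(v)=\frac1m\sum_j\sum_{s\subseteq z_j}\hat P_j(s)\langle v_s,v_\emptyset\rangle$$
subject to $\|v_g\|^2=1$ and
$$\langle v_g,v_{g'}\rangle=\langle v_h,v_{h'}\rangle\quad\text{whenever } g,g',h,h'\text{ lie in one scope and } g\triangle g'=h\triangle h'.$$

**Definition (Tolerance).** For $\delta\in[0,1]$, a solution is *$\delta$-feasible* if every equation holds up to additive error $\delta$. Let $\mathrm{SDP}_\delta(\Lambda)$ be the largest value of such a solution, and let $\mathrm{SDP}=\mathrm{SDP}_0$.

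In the objective, Yau et al. replace $\langle v_s,v_\emptyset\rangle$ by the average of $\langle v_g,v_{s\setminus g}\rangle$ over $g\subseteq s$. This changes the value by at most $2^{k/2}\delta$ and affects none of our results.

### 3.2 Tolerance and penalty for Max-CSP

Consider variables $a_1,\dots,a_n,b_1,\dots,b_n$ and a $D$-regular expander on $[n]$. Make $\{a_p,a_{p'},b_j\}$ a scope whenever $p\ne p'$ are *not* adjacent. Let $X^j$ be the Gram matrix of the vectors $v_{\{a_p,b_j\}}$, $p\in[n]$. In a feasible solution, all the matrices $X^j$ agree on non-edges.

Now sum the inequalities $H_j^\top X^jH_j\ge0$ over the columns $H_j$ of a Hadamard matrix. The non-edges cancel. What remains says that $-H_{pj}H_{p'j}X^j_{pp'}$ averages at most $1/D$ over the edges. But each row has about $n$ non-edges, so errors of order $1/n$ defeat this bound. The instance has about $n^3$ scopes, which gives the exponent $1/3$.

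**Theorem 3.1 (Informal).** *For odd $k\ge3$, the largest possible value of $\mathrm{SDP}_\delta-\mathrm{SDP}$ is $\Theta_k(\min\{1,\delta m^{(k-1)/2k}\})$.* See Theorem A.1.

OptGNN is trained on the loss
$$\mathcal L_\rho(v)=-\operatorname{val}(v)+\frac\rho m\sum(\text{violation})^2,$$
where the sum is over the $O_k(m)$ equations of SDP 1. The proof of Theorem 3.1 of Yau et al. takes $\rho=\mathrm{poly}(2^k,1/\epsilon)$ for accuracy $\epsilon$. No such choice works.

**Corollary 1.** *For odd $k\ge3$ there is $c>0$ with the following property. For all large $m$, there is an instance with at most $m$ predicates on which, for every $0<\rho\le c\,m^{(k-1)/k}$, every $v$ with $\mathcal L_\rho(v)\le\min\mathcal L_\rho+c$ has $\operatorname{val}(v)\ge\mathrm{SDP}+c$.*

### 3.3 Embedding dimension

Corollary 1 of Yau et al. uses embeddings of dimension linear in $m$. Standard rank reduction gives solutions of lower dimension, and we show that it is essentially optimal.

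**Theorem 3.2 (Informal).** *For Max-3-SAT, the worst-case dimension needed for a $\delta$-feasible solution within a small constant of the optimum is of order $\min\{\sqrt m,\ \delta^{-2}\log m\}$, up to a factor $\log(1/\delta)$ in the second term.* See Theorem B.1.

At the tolerance $O(m^{-1/3})$ required by Theorem 3.1, the dimension is therefore $\Theta(\sqrt m)$.

### 3.4 Adding constraints does not help

The examples above exploit the fact that some small sets are not faces. One might hope to restore robustness by including all of them.

**Definition (Approximate SoS).** For even $d$, a *$\delta$-approximate solution of degree $d$* consists of unit vectors $v_S$ for all sets $|S|\le d/2$, and numbers $\mu(U)$ for all $|U|\le d$, such that $\mu(\emptyset)=1$ and
$$|\langle v_S,v_T\rangle-\mu(S\triangle T)|\le\delta .$$
Its value is $\frac1m\sum_j\sum_s\hat P_j(s)\mu(s)$. The optimum at $\delta=0$ is $\mathrm{SOS}_d(\Lambda)$.

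At degree $k$, tolerance $o(n^{-k/2})$ always suffices. Indeed, let $\tau=\delta\binom n{\le k/2}$. Adding $\tau I$ to the matrix $(\mu(S\triangle T))_{S,T}$ and dividing by $1+\tau$ gives an exact solution. The linear dependence of the exponent on $k$ is necessary.

**Theorem 3.3 (Informal).** *There are $k$-XOR instances with $\mathrm{SOS}_k\le1/2+\epsilon$ that have $n^{-\Omega(k)}$-approximate solutions of degree $n^{\Omega(1)}$ and value $1-\epsilon$.* See Theorem C.1.

The instance attaches a random signed monomial to each point of a hypercube, and asks that adjacent monomials agree. Exact SoS refutes it by combining the many tiny correlations that this forces between distant points. The approximate solution treats those correlations as errors.

## 4 Conclusion

The OptGNN relaxation needs inverse-polynomial tolerance, a polynomial penalty and, at that tolerance, polynomial dimension, even for constant accuracy on Max-3-SAT. Three gaps remain. For even $k\ge4$, we only place the tolerance exponent between $\frac{k-2}{2k-2}$ and $\frac{k-1}{2k}$. The dimension bounds differ by a factor $\log(1/\delta)$ at intermediate tolerances. For the full SoS relaxation, we determine the exponent only up to a constant factor.

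## A Sharp Tolerance for Max-CSP

The published results that we use are stated as Facts 1–6 in Appendix D.

**Theorem A.1.** *Let $\delta\in[0,1]$.*

1. *For every $k$ there is $C_k$ such that every instance of arity at most $k$ with $m$ predicates satisfies*
$$\mathrm{SDP}_\delta-\mathrm{SDP}\le C_k\min\{1,\delta m^{(k-1)/2k}\}.$$
2. *For every odd $k\ge3$ there is $c_k>0$ such that, for all large $m$, some instance of arity at most $k$ with at most $m$ predicates satisfies*
$$\mathrm{SDP}_\delta-\mathrm{SDP}\ge c_k\min\{1,\delta m^{(k-1)/2k}\}.$$
*For $k=3$, the instance can be a 3-SAT formula.*

### A.1 Upper bound

*Proof of part 1.* Since $\sum_s|\hat P_j(s)|\le2^{k/2}$, all values are $O_k(1)$. It remains to prove the bound that is linear in $\delta$.

Let $\mathcal A$ be the affine space of symmetric matrices, indexed by faces, that satisfy the equations of SDP 1. It contains the identity matrix, so Slater's condition holds. Strong duality gives $Q\succeq0$ such that
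$$\langle Q,Y\rangle=\mathrm{SDP}-\operatorname{val}(Y)\qquad\text{for all }Y\in\mathcal A.$$
The matrix $Q$ is a linear combination of the objective and constraint matrices, so $Q_{gg'}=0$ unless $g\cup g'$ is a face. Taking $Y=(x_gx_{g'})$ shows that $\sum Q_{gg'}x_gx_{g'}\le2^{k/2}$ for every assignment $x$.

Let $X$ be the Gram matrix of a $\delta$-feasible solution. Set $Y_{gg}=1$, and set $Y_{gg'}=X_{g\triangle g',\emptyset}$ when $g\ne g'$ and $g\cup g'$ is a face. Let $Y$ agree with $X$ elsewhere. Then $Y\in\mathcal A$, and $Y$ is entrywise within $\delta$ of $X$. Write $\|Q\|_1=\sum|Q_{gg'}|$. Since $\langle Q,X\rangle\ge0$,
$$\operatorname{val}(X)\le\operatorname{val}(Y)+\delta=\mathrm{SDP}-\langle Q,Y\rangle+\delta\le\mathrm{SDP}+\delta\|Q\|_1+\delta .$$
Now apply the next lemma to $2^{-k/2}Q$. ∎

**Lemma A.1.** *Suppose that $Q\succeq0$, that $Q_{gg'}=0$ unless $g\cup g'$ is a face, and that $\sum Q_{gg'}x_gx_{g'}\le1$ for every assignment $x$. Then $\|Q\|_1=O_k(m^{(k-1)/2k})$.*

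*Proof.* Let $p(x,y)=\sum Q_{gg'}x_gy_{g'}$. By Cauchy–Schwarz, $|p|\le1$ on sign vectors. By multilinearity, the same holds when all coordinates lie in $[-1,1]$.

Let $p_i$ be the sum of the terms of $p$ with $i\in g$. Fix sign vectors $x,y$ and a set $I$ of variables, and multiply $x_i$ by $\tau$ for each $i\in I$. This turns $p$ into a polynomial in $\tau$ of degree at most $k$, bounded by $1$ on $[-1,1]$. Its derivative at $1$ is $\sum_{i\in I}p_i(x,y)$, which has absolute value at most $k^2$ by Fact 1. Separating positive and negative terms gives $\sum_i|p_i(x,y)|\le2k^2$.

Put $\sigma_i^2=\sum_{g\ni i}\sum_{g'}Q_{gg'}^2=\mathbb E\,p_i^2$. By Fact 2,
$$\sum_i\sigma_i\le e^{2k}\sum_i\mathbb E|p_i|\le2k^2e^{2k}.$$

Call a variable *heavy* if it occurs in more than $m^{1-1/k}$ predicates, and *light* otherwise. There are at most $km^{1/k}$ heavy variables. Charge each nonempty face to one of its variables, choosing a light one when possible. A light variable receives at most $2^km^{1-1/k}$ faces. A heavy variable receives only faces whose variables are all heavy, and hence at most $(km^{1/k})^{k-1}$ faces.

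Charge the entry $(g,g')$ to the variable that receives $g\cup g'$. Each face accounts for at most $3^k$ entries, so each variable $i$ receives at most $K=O_k(m^{1-1/k})$ entries. Their squares sum to at most $2\sigma_i^2$. Finally, $Q_{\emptyset\emptyset}=\mathbb E\,p\le1$. Cauchy–Schwarz gives $\|Q\|_1\le1+\sqrt{2K}\sum_i\sigma_i$. ∎

### A.2 Idle predicates and links

Our instances have two kinds of components.

An *idle predicate* is identically zero. Its only role is to impose the equations of its scope.

A *link* $(g,g',\sigma)$ is specified by nonempty sets $g,g'$ and a sign $\sigma$. It has two private variables $y,y'$ and three predicates
$$\tfrac12(1+x_gy),\qquad\tfrac12(1+yy'),\qquad\tfrac12(1+\sigma y'x_{g'}).$$
Its *correlation* is $c=\sigma\langle v_g,v_{g'}\rangle$. Its *payoff* is the contribution of its three predicates to $m\cdot\operatorname{val}(v)$. A link rewards correlation without making $g\cup g'$ a face. A *base face* is a face with no private variable.

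Let $\Psi(c)=\cos(\frac13\arccos c)$. This is the inverse of $u\mapsto4u^3-3u$ on $[\frac12,1]$. Hence $\Psi$ is concave, and $\Psi(c)-\Psi(c')\ge(c-c')/9$ for $c\ge c'$.

**Lemma A.2.**

1. *In a feasible solution, a link of correlation $c$ has payoff at most $\frac32(1+\Psi(c))$.*
2. *Let unit vectors be given on the base faces, with $c>-1$. Suppose that the vectors of the proper subsets of $g$ are orthonormal and orthogonal to $v_g$ and $v_{g'}$. Suppose the same for the proper subsets of $g'$. Then the remaining faces of the link can be given vectors so that all equations in its scopes hold exactly and its payoff is $\frac32(1+\Psi(c))$.*

*Proof.* Let $\varphi=\arccos c$.

(1) The payoff is $\frac32+\frac12\sum_i\cos\varphi_i$, where $\varphi_1,\varphi_2,\varphi_3$ are the consecutive angles along $v_g,v_y,v_{y'},\sigma v_{g'}$. Their sum is at least $\varphi$. Decreasing an angle increases its cosine, so assume the sum is $\varphi$. Replacing two unequal angles of sum less than $\pi$ by their mean strictly increases $\sum\cos\varphi_i$. If two angles sum to $\pi$, then $\sum\cos\varphi_i=1<3\Psi(c)$. So the maximum has three equal angles.

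(2) Let $v_y,v_{y'}$ trisect the arc from $v_g$ to $\sigma v_{g'}$. On $g\cup\{y\}$, consider the distribution in which $x$ is uniform and $y$ is $x_g$ times an independent sign of mean $\Psi(c)$. The vectors $v_y$ and $v_s$, $s\subseteq g$, have the same Gram matrix as the corresponding monomials in $L^2$ of this distribution. Extend this correspondence to an isometry on all of $L^2$, adding coordinates if needed, and use it to define the other vectors of the scope.

Treat $g'\cup\{y'\}$ in the same way, with $\sigma x_{g'}$ in place of $x_g$. For $\{y,y'\}$, use two unbiased signs of correlation $\Psi(c)$. Each face defined by an isometry belongs to only one scope, so the choices do not conflict. ∎

**Conversion to 3-SAT.** Suppose all idle scopes have size three and all link scopes have size at most three. Pad each scope of size two with a new private variable, which is an independent uniform sign in part 2 of the lemma. Replace each idle predicate by the eight clauses on its scope, whose sum is $7$. Replace each link predicate $P$ by the four clauses that forbid its falsifying assignments, whose sum is $3+P$. The number of predicates grows by a factor of at most $8$. The unnormalized objective changes only by a fixed multiple of $\|v_\emptyset\|^2$.

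### A.3 Lower bound

*Proof of part 2 of Theorem A.1.* Let $k=2t+1$. Let $n$ be a large power of two, and let $H$ be an $n\times n$ Hadamard matrix. Take a graph $G_0$ on $[n]$ as in Fact 3. For $p,p'\in[n]^t$, write $p\sim p'$ if $p_ip'_i$ is an edge of $G_0$ for every $i$. This graph has $N=n^t$ vertices and degree $D=100^t$. Its adjacency matrix $A$ is a tensor power, so its eigenvalues on $\mathbf 1^\perp$ are at most $D/4$.

**Instance.** The base variables are indexed by $[t+1]\times[n]$. For $p\in[n]^t$ and $j\in[n]$, put
$$g(p,j)=\{(1,p_1),\dots,(t,p_t),(t+1,j)\},\qquad s(p,j)=H_{p_1p_2}\cdots H_{p_{t-1}p_t}H_{p_tj}.$$
For each $j$ and each unordered pair $p\ne p'$, do the following.

- If $p\not\sim p'$, add an idle predicate on $g(p,j)\cup g(p',j)$, unless one is already present.
- If $p\sim p'$, add $N$ links $\big(g(p,j),\,g(p',j),\,-s(p,j)s(p',j)\big)$.

All scopes have size at most $2t+1$. There are $\ell=nN^2D/2$ links, and between $3\ell$ and $4\ell$ predicates. Choose $n$ as large as the budget $m$ allows. Then $n^k=\Theta_k(m)$ and $N=\Theta_k(m^{(k-1)/2k})$.

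**Feasible solutions.** For an assignment $x$, let $\Delta_i$ be the diagonal matrix of the variables $(i,\cdot)$. The numbers $\sum_ps(p,j)x_{g(p,j)}$, $j\in[n]$, are the entries of $\Delta_{t+1}H^\top\Delta_t\cdots H^\top\Delta_1\mathbf 1$. Therefore
$$\sum_j\Big(\sum_ps(p,j)x_{g(p,j)}\Big)^2=nN.$$
Expand the squares. The terms with $p=p'$ contribute $nN$. For a fixed pair $p\sim p'$, the terms cancel on summing over $j$, because $p_t\ne p'_t$. So the terms with $p\ne p'$ and $p\not\sim p'$ sum to the zero multilinear polynomial.

Let $v$ be feasible. For each of these last terms, the idle predicate gives $\langle v_g,v_{g'}\rangle=\langle v_{g\triangle g'},v_\emptyset\rangle$, where $g=g(p,j)$ and $g'=g(p',j)$. The same cancellation therefore holds for the inner products. If $\bar c$ is the average correlation of the links, then
$$0\le\sum_j\Big\|\sum_ps(p,j)v_{g(p,j)}\Big\|^2=nN-nND\bar c .$$
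Thus $\bar c\le1/D$. By Lemma A.2 and concavity, the average link payoff is at most $\frac32(1+\Psi(1/D))$.

**An approximate solution.** The matrix
$$X=\Big(I-\frac4DA+\frac4N\mathbf 1\mathbf 1^\top\Big)\Big/\Big(1+\frac4N\Big)$$
is positive semidefinite with unit diagonal. Write $X_{pp'}=\langle u_p,u_{p'}\rangle$, and set $v_{g(p,j)}=s(p,j)\,u_p\otimes e_j$. Give every other base face its own new orthonormal vector. For $N\ge4D$, each link has correlation $-X_{pp'}\ge2/D$. Complete the links by Lemma A.2.

Consider an idle scope $g(p,j)\cup g(p',j)$. It cannot contain $g(q,j)$ and $g(q',j)$ with $q\sim q'$. Otherwise $\{p_i,p'_i\}=\{q_i,q'_i\}$ would be an edge of $G_0$ for every $i$, giving $p\sim p'$. So distinct faces of this scope have inner product at most $4/N$ in absolute value. The solution is therefore $(8/N)$-feasible, and
$$\mathrm{SDP}_{8/N}-\mathrm{SDP}\ge\frac14\cdot\frac32\big(\Psi(2/D)-\Psi(1/D)\big)\ge\frac1{24D}.$$

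Taking convex combinations with the Gram matrix of an exact optimum gives
$$\mathrm{SDP}_\delta-\mathrm{SDP}\ge\frac{\min\{1,\delta N/8\}}{24D}.$$
For $t=1$, the conversion to 3-SAT loses only constant factors. ∎

*Proof of Corollary 1.* The approximate solution above shows that
$$\min\mathcal L_\rho\le-\mathrm{SDP}-\frac1{24D}+O_k(\rho/N^2).$$
Every $v$ satisfies $\operatorname{val}(v)\ge-\mathcal L_\rho(v)$. Since $N^2=\Theta_k(m^{(k-1)/k})$, the claim holds for small enough $c$. ∎

## B Embedding Dimension for Max-3-SAT

**Theorem B.1.** *There is $\epsilon_0>0$ such that, for all large $m$, some 3-SAT formula with at most $m$ clauses has the following property. For every $\delta\in[0,\epsilon_0]$, every $\delta$-feasible solution in $\mathbb R^r$ of value at least $\mathrm{SDP}-\epsilon_0$ has*
$$r=\Omega\Big(\min\Big\{\sqrt m,\ \frac{\log m}{\delta^2\log(1/\delta)}\Big\}\Big).$$
*Conversely, every instance of arity $k$ with $m\ge2$ predicates has a $\delta$-feasible solution of value at least $\mathrm{SDP}-\delta$ in dimension $O_k(\min\{\sqrt m,\delta^{-2}\log m\})$. At $\delta=0$, both minima mean $\sqrt m$.*

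*Proof.* The converse follows from Fact 4, since there are $O_k(m)$ faces and equations.

For the lower bound, take base variables $z,a_1,\dots,a_n,b_1,\dots,b_n$. Add an idle predicate on $\{z,a_i,b_j\}$ for all $i\ne j$. For each $i$, add $n$ links $(\{a_i\},\{b_i\},+1)$ and $n$ links $(\{z,a_i\},\{z,b_i\},-1)$. Convert the instance to 3-SAT. We can take $n=\Theta(\sqrt m)$.

Set $v_{a_i}=v_{b_i}=e_i$ and $v_{za_i}=-v_{zb_i}=e'_i$, where all the $e_i,e'_i$ are orthonormal. Give the other base faces new orthonormal vectors. The vectors within each idle scope are then orthonormal. Lemma A.2 extends this to a feasible solution in which every link predicate contributes $1$.

Now let $v$ be $\delta$-feasible with value at least $\mathrm{SDP}-\epsilon_0$. A link predicate joins two consecutive vectors $u,u'$ of the chain $v_g,v_y,v_{y'},\sigma v_{g'}$, and it contributes at most $1+\frac32\delta-\frac14\|u-u'\|^2$. There are $\Theta(m)$ links, so the average of $\|u-u'\|^2$ is $O(\epsilon_0)$. By the triangle inequality,
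$$\frac1n\sum_i\big(\|v_{a_i}-v_{b_i}\|^2+\|v_{za_i}+v_{zb_i}\|^2\big)=O(\epsilon_0).$$

Consider the matrix
$$B_{ij}=\langle v_{a_i},v_{b_j}\rangle-\langle v_{za_i},v_{zb_j}\rangle,$$
which has rank at most $2r$. The idle predicates give $|B_{ij}|\le\delta$ for $i\ne j$. For small $\epsilon_0$, we have $B_{ii}\ge1$ on a set of $n'\ge n/2$ indices. Apply Fact 5 to this principal submatrix, with $\eta=\max\{\delta,1/(2\sqrt{n'})\}$. ∎

## C Precision of the Sum-of-Squares Hierarchy

**Theorem C.1.** *For every $\epsilon\in(0,1/6)$ there is $c>0$ with the following property. For every $k$ divisible by $4$ and all large $n$, there is an XOR instance $\Lambda$ of arity at most $k$ on $n$ variables such that*

1. *$\mathrm{SOS}_k(\Lambda)\le\frac12+\epsilon$;*
2. *$\Lambda$ has an $n^{-ck}$-approximate solution of degree at least $n^c$ and value at least $1-\epsilon$.*

**Parameters.** Put $t=k/2$, $q=\lfloor n/t\rfloor$, $\theta=1-\epsilon^2/4$ and $\gamma=(1-\theta)/5$. Let $\beta\in(0,1/2)$ have binary entropy $\gamma/2$. Set
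$$h=\lfloor\theta t\log_2q\rfloor,\qquad N=2^h,\qquad M=q^{t/2},\qquad L=\lfloor q^{\epsilon\beta/8}\rfloor .$$
For large $n$, we have $M\le N\le q^{\theta t}$ and $L\le q^{\gamma/4}$. Asymptotic notation treats $k$ and $\epsilon$ as fixed.

**Instance.** Fix $t$ disjoint blocks of $q$ variables. Independently for each point $a\in\{0,1\}^h$, choose a uniform sign $s_a$ and a set $S_a$ consisting of one uniform variable from each block. For each edge $ab$ of the hypercube, include the constraint
$$x_{S_a}x_{S_b}=s_as_b.$$
We show that each part of the theorem holds with probability $1-o(1)$.

### C.1 Exact solutions have small value

*Proof of part 1.* Let $A$ be the normalized adjacency matrix of the hypercube. Let $\Pi$ project onto its eigenspaces with eigenvalue above $\epsilon$, so that $A\preceq\epsilon I+\Pi$. All diagonal entries of $\Pi$ equal $\alpha=\operatorname{rank}(\Pi)/N$. A uniformly chosen eigenvalue of $A$ is distributed as the mean of $h$ random signs. Hoeffding's inequality gives $\alpha\le e^{-\epsilon^2h/2}\le N^{-\epsilon^2/2}$, and hence
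$$\alpha M^2/N\le4q^{t(1-\theta-\theta\epsilon^2/2)}\le4q^{-\epsilon^2t/8}.\tag{1}$$

Take an exact solution of degree $k$, and put $w_a=s_av_{S_a}$. Its value is
$$\frac12+\frac1{2N}\sum_{a,b}A_{ab}\langle w_a,w_b\rangle\le\frac{1+\epsilon+\alpha}2+\frac1{2N}\sum_{a\ne b}\Pi_{ab}\langle w_a,w_b\rangle.\tag{2}$$

Split $S_a$ into its part $I_a$ in the first $t/2$ blocks and its part $J_a$ in the remaining blocks. Each part has $M$ possible values. Let $E_a=e_{I_a}e_{J_a}^\top$, and define the $M^2\times M^2$ matrix
$$W=\sum_{a\ne b}\Pi_{ab}s_as_b\,E_a\otimes E_b .$$
Exact consistency gives $\langle v_{S_a},v_{S_b}\rangle=\langle v_{I_a\triangle I_b},v_{J_a\triangle J_b}\rangle$. So the last sum in (2) equals
$$\sum_{I,I',J,J'}W_{(I,I'),(J,J')}\langle v_{I\triangle I'},v_{J\triangle J'}\rangle\le M^2\|W\|.$$
By Lemma C.1 below and (1), this is $o(N)$. ∎

**Lemma C.1.** *With probability $1-o(1)$, we have $\|W\|\le(\log n)^3\sqrt{N\alpha}/M$.*

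*Proof.* Call the $2M$ sets $\{a:I_a=I\}$ and $\{a:J_a=J\}$ *lines*. Let $\omega$ be the maximum, over pairs of lines $\ell,\ell'$, of $\sum_{a\in\ell,\,b\in\ell',\,a\ne b}\Pi_{ab}^2$.

We first bound $\omega$. Fix the indices of two lines, and let $\zeta_a$ indicate that $a$ lies on at least one of them. These indicators are independent, with mean at most $2/M$. Put $Z=\sum_{a\ne b}\Pi_{ab}^2\zeta_a\zeta_b$. Since $\Pi$ is a projection, $\sum_b\Pi_{ab}^2=\alpha$ and $|\Pi_{ab}|\le\alpha$.

Expand $\mathbb EZ^j$ one pair $(a,b)$ at a time. Each pair contains two, one or zero points that are not among the at most $2j$ earlier points. Summing over these cases gives
$$\mathbb EZ^j\le\Big(\frac{4N\alpha}{M^2}+\frac{8j\alpha}M+4j^2\alpha^2\Big)^j\le\Big(\frac{16j^2N\alpha}{M^2}\Big)^j,$$
where the last step uses $M\le N$ and (1). Take $j=\lceil3\ln M\rceil$. Markov's inequality and a union bound over $4M^2$ pairs give $\omega=O(N\alpha\log^2n/M^2)$ with probability $1-o(1)$.

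Now fix the sets $S_a$ and average over the signs. Let $\Pi'$ be $\Pi$ with its diagonal set to zero. By the decoupling inequality of Fact 6, it suffices to bound $\sum_as_aE_a\otimes C_a$, where $C_a=\sum_b\Pi'_{ab}s'_bE_b$ and $s'$ is an independent copy of $s$.

Condition on $s'$. The variance matrix $\sum_aE_aE_a^\top\otimes C_aC_a^\top$ is block diagonal. Its norm is $\max_I\|R_I\|^2$, where $R_I$ places the matrices $C_a$ with $I_a=I$ side by side. We have
$$R_I=\sum_bs'_b\,r_b^\top\otimes E_b,\qquad r_b=(\Pi'_{ab})_{a:I_a=I}.$$
The two variance matrices of this series are
$$\sum_b\|r_b\|^2e_{I_b}e_{I_b}^\top\qquad\text{and}\qquad\sum_br_br_b^\top\otimes e_{J_b}e_{J_b}^\top .$$
Both are block diagonal, with positive semidefinite blocks of trace at most $\omega$. Applying Fact 6 to $\bigoplus_IR_I$ gives $\mathbb E\max_I\|R_I\|=O(\sqrt{\omega\log n})$.

The other variance matrix, $\sum_aE_a^\top E_a\otimes C_a^\top C_a$, is handled by exchanging the roles of $I$ and $J$. Applying Fact 6 to the signs $s$ now gives $\mathbb E\|W\|=O(\sqrt\omega\log n)$. Markov's inequality finishes the proof. ∎

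### C.2 Expansion and closure

For a set $F$ of points of the hypercube, write
$$\Gamma(F)=\bigcup_{a\in F}S_a,\qquad\partial F=\mathop{\triangle}_{a\in F}S_a,\qquad s_F=\prod_{a\in F}s_a.$$
Call two points *near* if their Hamming distance is at most $\beta h$. Each point is near at most $2^{\gamma h/2}\le q^{\gamma t/2}$ points. Let $\kappa(F)$ be the number of connected components of the nearness graph on $F$.

**Lemma C.2 (Expansion).** *With probability $1-o(1)$, every $F$ with $|F|\le L$ satisfies*
$$|\Gamma(F)|\ge t\big(|F|-\theta\kappa(F)-\gamma|F|\big).$$

*Proof.* Consider sets with $f\ge1$ points and $\kappa$ components. List one point from each component, and then list the others so that each is near an earlier point. This shows that there are at most $q^{\theta t\kappa}(fq^{\gamma t/2})^f$ such sets.

Reveal the $tf$ variables of a fixed set one at a time. Each repeats an earlier variable with conditional probability at most $f/q$. Put $u=\theta t\kappa+\gamma tf\le tf$. The probability of more than $u$ repeats is at most $2^{tf}(f/q)^u$. The expected number of violating sets is therefore at most
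$$\big(2^tf^{t+1}q^{-\gamma t/2}\big)^f\le\big(2^tq^{-\gamma t/8}\big)^f,$$
using $f\le q^{\gamma/4}$ and $t+1\le3t/2$. The sum over $1\le\kappa\le f\le L$ is $o(1)$. ∎

From now on, fix an instance with this property. Let $d$ be the largest even integer at most $\gamma L/10$.

Choose $\xi\subseteq[h]$ by including each coordinate independently with probability $\epsilon/2$. Two points lie in the same *cell* if they agree on $\xi$. They are *partners* if they are near and lie in the same cell. Let $u_\xi(F)$ be the number of points left unmatched by a maximum matching of partners within $F$. For a set $S$ of variables, define
$$\operatorname{cost}_{S,\xi}(F)=|S\triangle\partial F|+\theta t\,u_\xi(F).$$
A *reduction* of $S$ is a set $F$ that minimizes this cost subject to $|F|\le L/2$. The key fact is that all reductions lie in one small set, whatever $\xi$ is.

**Lemma C.3 (Closure).** *For each $S$ with $|S|\le d$, there is a set $Y(S)$ of at most $|S|/(\gamma t)\le L/10$ points that contains every reduction of $S$ for every $\xi$.*

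*Proof.* Let $Y=Y(S)$ minimize
$$\psi(Y)=|S\cup\Gamma(Y)|-t\big(|Y|-\theta\kappa(Y)-2\gamma|Y|\big)$$
subject to $|Y|\le L$. By Lemma C.2, $\gamma t|Y|\le\psi(Y)\le\psi(\emptyset)=|S|$. This gives the size bound.

Fix $\xi$ and a set $F$ with $|F|\le L/2$. Put $F_0=F\cap Y$ and $F_1=F\setminus Y$, and suppose that $f=|F_1|>0$. We show that $F_0$ is strictly cheaper than $F$.

Take a maximum matching of partners in $F$. Suppose it has $p$ pairs inside $F_1$, has $r$ pairs between $F_1$ and $F_0$, and leaves $u$ points of $F_1$ unmatched. Then $f=2p+r+u$, and
$$\kappa(Y\cup F_1)\le\kappa(Y)+p+u,\qquad u_\xi(F_0)\le u_\xi(F)-u+r .$$
Let $\nu=|\Gamma(F_1)\setminus(S\cup\Gamma(Y))|$. Since $|Y\cup F_1|\le L$, we have $\psi(Y\cup F_1)\ge\psi(Y)$. This gives
$$\nu\ge t\big(f-\theta(p+u)-2\gamma f\big).$$

Start from $S\triangle\partial F_0$, which lies in $S\cup\Gamma(Y)$. Toggle the $tf$ variable occurrences of $F_1$ one at a time. The first occurrence of each of the $\nu$ new variables increases the size by one. Every other occurrence decreases it by at most one. Hence
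$$\begin{aligned}\operatorname{cost}_{S,\xi}(F)-\operatorname{cost}_{S,\xi}(F_0)&\ge2\nu-tf+\theta t(u-r)\\&\ge t\big(f-\theta(2p+r+u)-4\gamma f\big)\\&=tf(1-\theta-4\gamma)=\gamma tf>0.\qquad∎\end{aligned}$$

### C.3 Approximate solutions have large value

*Proof of part 2 of Theorem C.1.*

**Vectors.** Let $\operatorname{odd}_\xi(F)$ be the set of cells that contain an odd number of points of $F$. A *label* is a pair consisting of a set of variables and a set of cells. Labels form a vector space over $\mathbb F_2$. For each $\xi$, fix a total order on labels and an orthonormal family $e_\lambda$ indexed by them.

For $|S|\le d$, choose a reduction $F_S$ for which the label
$$\lambda(S)=\big(S\triangle\partial F_S,\ \operatorname{odd}_\xi(F_S)\big)$$
comes first in this order. Define
$$v_S^\xi=s_{F_S}\,e_{\lambda(S)},\qquad v_S=\bigoplus_\xi\sqrt{\Pr[\xi]}\;v_S^\xi,\qquad\mu(S)=\langle v_S,v_\emptyset\rangle .$$
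The $v_S$ are unit vectors. Since $Y(\emptyset)=\emptyset$, we have $F_\emptyset=\emptyset$ and $\lambda(\emptyset)=0$.

**Good partitions.** Let $Z$ be a fixed set of at most $L/2$ points. Call $\xi$ *good for $Z$* if any two points of $Z$ in the same cell are near. Using $N\ge q^{k/4}$ and $k\ge4$, the probability that $\xi$ is not good is at most
$$L^2(1-\epsilon/2)^{\beta h}\le L^2N^{-\epsilon\beta/2}\le q^{-\epsilon\beta k/16}=:\eta.$$

Suppose that $\xi$ is good for $Z$. Then $u_\xi(F)=|\operatorname{odd}_\xi(F)|$ for every $F\subseteq Z$. Give a label $(V,O)$ the weight $|V|+\theta t|O|$. On subsets of $Z$, consider the linear map
$$\phi(F)=(\partial F,\operatorname{odd}_\xi(F)).$$
Then $\operatorname{cost}_{S,\xi}(F)$ is the weight of $(S,\emptyset)+\phi(F)$. This has two consequences.

(a) The map $\phi$ is injective. Indeed, if $\phi(F)=0$, then $F$ has cost zero for $S=\emptyset$, so $F\subseteq Y(\emptyset)=\emptyset$.

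(b) If $Y(S)\subseteq Z$, then $\lambda(S)$ is the first label of minimum weight in the coset $(S,\emptyset)+\operatorname{im}\phi$. Indeed, every subset of $Z$ is allowed in the minimization, and every reduction lies in $Z$ by Lemma C.3.

**Consistency.** Let $|S|,|T|\le d/2$ and $U=S\triangle T$. Take $Z=Y(S)\cup Y(T)\cup Y(U)$, which does not depend on $\xi$. If $\xi$ is good for $Z$, then (b) gives
$$\lambda(S)=\lambda(T)\iff(U,\emptyset)\in\operatorname{im}\phi\iff\lambda(U)=0.$$
When these conditions hold, $\phi(F_S\triangle F_T)=(U,\emptyset)=\phi(F_U)$. Then (a) gives $F_S\triangle F_T=F_U$, so $s_{F_S}s_{F_T}=s_{F_U}$. Thus $\langle v_S^\xi,v_T^\xi\rangle=\langle v_U^\xi,v_\emptyset^\xi\rangle$ for every good $\xi$. Averaging over $\xi$,
$$|\langle v_S,v_T\rangle-\mu(S\triangle T)|\le2\eta .$$

**Value.** Let $ab$ be an edge of the hypercube. Put $U=S_a\triangle S_b$ and $Z=Y(U)\cup\{a,b\}$. With probability at least $1-\epsilon/2-\eta$, the points $a,b$ share a cell and $\xi$ is good for $Z$. In that case $\phi(\{a,b\})=(U,\emptyset)$, so $\lambda(U)=0$ by (b) and $F_U=\{a,b\}$ by (a). Therefore
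$$\tfrac12\big(1+s_as_b\,\mu(U)\big)\ge1-\epsilon/2-\eta\ge1-\epsilon.$$

Finally, take $c=\epsilon\beta/20$, which depends only on $\epsilon$. For large $n$, we have $d\ge n^c$ and $2\eta\le n^{-ck}$. ∎

The theorem also bounds the size of dual certificates from below, whether they come from a solver or from a network.

**Corollary 2.** *Let $\Lambda$ be as in Theorem C.1, and let $\Lambda(x)$ be the fraction of constraints satisfied by $x$. Suppose that*
$$1-2\epsilon-\Lambda(x)=\sum_{S,T}Q_{ST}x_Sx_T\qquad\text{on }\{\pm1\}^n,$$
*where $Q\succeq0$ is indexed by sets of size at most $n^c/2$. Then $\|Q\|_1\ge\epsilon n^{ck}$.*

*Proof.* Apply the linear functional $x_U\mapsto\mu(U)$ to both sides. The left side becomes at most $-\epsilon$. The right side becomes at least $\sum Q_{ST}\langle v_S,v_T\rangle-n^{-ck}\|Q\|_1\ge-n^{-ck}\|Q\|_1$. ∎

By part 1 and strong duality, such certificates exist already in degree $k$.

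## D Miscellaneous Lemmas

**Fact 1 (A. A. Markov).** A real polynomial of degree at most $k$ that is bounded by $1$ in absolute value on $[-1,1]$ has derivative bounded by $k^2$ there.

**Fact 2 (O'Donnell, 2014, Theorem 9.22).** If $f:\{\pm1\}^n\to\mathbb R$ has degree at most $d$, then $(\mathbb Ef^2)^{1/2}\le e^d\,\mathbb E|f|$.

**Fact 3 (special case of Friedman, 2008).** For all large $n$, there is a simple $100$-regular graph on $n$ vertices whose adjacency eigenvalues on $\mathbf 1^\perp$ lie in $[-25,25]$.

**Fact 4 (Barvinok, 1995; Pataki, 1998; Johnson and Lindenstrauss, 1984).** An SDP with $K$ equations and a nonempty compact feasible set has an optimum of rank at most $\sqrt{2K}$. For $\eta\in(0,1)$, any $K\ge2$ unit vectors can be mapped to dimension $O(\eta^{-2}\log K)$ so that all inner products and squared norms change by at most $\eta$.

**Fact 5 (Alon, 2009).** Let $B$ be a real $n\times n$ matrix with $|B_{ii}|\ge1/2$ and $|B_{ij}|\le\eta$ for $i\ne j$, where $1/(2\sqrt n)\le\eta<1/4$. Then $\operatorname{rank}B=\Omega\big(\log n/(\eta^2\log(1/\eta))\big)$.

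**Fact 6 (de la Peña and Giné, 1999, Chapter 3; Tropp, 2015, Theorem 4.1.1).** Let $s_a,s'_a$ be independent uniform signs, and let $B_{ab},B_a$ be fixed $d_1\times d_2$ matrices. For an absolute constant $C$,
$$\mathbb E\Big\|\sum_{a\ne b}s_as_bB_{ab}\Big\|\le C\,\mathbb E\Big\|\sum_{a\ne b}s_as'_bB_{ab}\Big\|,$$
and
$$\mathbb E\Big\|\sum_as_aB_a\Big\|\le\sqrt{2\ln(d_1+d_2)}\,\max\Big\{\Big\|\sum_aB_aB_a^\top\Big\|,\ \Big\|\sum_aB_a^\top B_a\Big\|\Big\}^{1/2}.$$
The two matrices inside the maximum are the *variance matrices* of the series.
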